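# Sharp Speed Limits for Distributed Adaptive Optimization With Nonconvex Local Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note asks how fast a network can minimize a strongly convex sum of possibly nonconvex local costs whose gradients have an unknown Lipschitz constant. Take any time-invariant, continuous-time, gradient-based algorithm with $C^2$ dynamics on a strongly connected, noncomplete directed graph. Suppose that near one equilibrium it solves one smooth problem, and its small linear perturbations, with uniform exponential convergence of the whole state. We prove that the algorithm needs time of order $\varepsilon^{-2}$ to settle to accuracy $\varepsilon$ on some class of problems with fixed convexity and Lipschitz constants. On some single problem, its error is not $O(t^{-a})$ for any $a>1/2$. Complete graphs are the only exceptions. For a proportional-integral protocol on two agents, smoothness is not needed: every causal gain law that keeps the gains in a fixed compact subset of $(0,\infty)$ under small $L^p$ gradient errors needs time of order $\varepsilon^{-p}$. For $1\le p<\infty$, these bounds are attained by adaptive algorithms that use no global information on weight-balanced graphs, and only the left eigenvector of the Laplacian matrix otherwise.**

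***Index Terms*—Adaptive control, convergence rate, distributed optimization, fundamental limitations.**

## I. Introduction

Continuous-time algorithms allow a network of agents to minimize a sum of private costs by exchanging information with neighbors [1]–[3]. For strongly convex local costs with Lipschitz gradients on a connected undirected graph, the algorithm of [3] converges exponentially for all positive gains. On directed graphs, or with nonconvex local costs [4], the usual gain conditions involve global constants.

Li, Ding, Sun, and Li [5] proposed to learn the gains from the disagreement between neighbors, as in adaptive consensus [6], and to require convexity only of the sum. Later designs added an eigenvector estimator [7] or used funnel coupling [8]. The results stated in [5] and [7] are asymptotic. They leave open whether the exponential rate of a tuned algorithm survives when tuning is replaced by adaptation.

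Related work points in both directions. Exponential decay is achievable in adaptive stabilization of linear minimum-phase plants [9]. Discrete-time methods based on difference quotients converge linearly without tuning for strongly convex local costs on undirected graphs [10]. On the other hand, an adaptive parameter can converge to a destabilizing value [11], and model reference schemes can fail to be exponentially stable in the large [12]. For centralized AdaGrad-Norm, the upper bound of [13] includes a stage of order $\varepsilon^{-2}$, where $\varepsilon$ is the distance to the minimizer. Lower bounds on the price of adaptivity are known in nonsmooth stochastic optimization [14]. We know of no earlier polynomial lower bound for a general class of distributed adaptive algorithms with a strongly convex objective and exact gradients.

In this note, we prove two such bounds and show that they are sharp.

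1. On a noncomplete strongly connected graph, a $C^2$ algorithm with even one *regular* equilibrium (Definition 1) has worst-case time at least $c\varepsilon^{-2}$ on some class with fixed constants. On a single problem, the tail of its integrated squared error can vanish arbitrarily slowly (Theorem 1). The algorithm may have any finite number of internal states and may know the whole graph.
2. For the protocol of [5] on two agents, with an arbitrary causal gain law, tolerance of small $L^p$ gradient errors forces worst-case time at least $c\varepsilon^{-p}$ (Theorem 2).
3. For globally Lipschitz gradients and $1\le p<\infty$, gain laws with a consensus term attain these bounds on every strongly connected graph, with the same graph information as in [5] (Theorem 3).

The quadratic adaptation law goes back to Willems and Byrnes [15], and its tolerance of $L^2$ disturbances for linear plants is established in [16]. Our results show that, in the present problem, this tolerance costs the exponential rate.

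Sections II and III give the preliminaries and the problem statement. Sections IV and V prove the lower bounds, and Section VI the upper bounds. Section VII contains two examples, and Section VIII concludes.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\iota$ is the first unit vector of $\mathbb R^n$. Kronecker products with $I_n$ are omitted. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $t$ or $\varepsilon$. An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part.

### B. Graph Theory

Throughout, $\mathcal G$ is a strongly connected directed graph with $N\ge2$ nodes and no self-loops. The weight $a_{ij}$ is positive if agent $i$ receives information from agent $j$, and zero otherwise. The graph is *complete* if $a_{ij}>0$ for all $i\ne j$. Its Laplacian matrix is given by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

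*Lemma 1 ([17]):* There is a unique positive vector $r$ with $r^{\mathrm T}\mathcal L=0$ and $\sum_ir_i=N$. It equals $\mathbf 1_N$ if $\mathcal G$ is weight-balanced. The range of $\mathcal L$ is $r^\perp$, and the restriction of $-\mathcal L$ to this range is Hurwitz.

### C. Invariant Manifolds

*Lemma 2 ([18], [19]):* The following hold for an autonomous $C^2$ vector field.

1. Through each equilibrium passes a locally invariant $C^1$ center manifold, tangent to the center subspace of the Jacobian.
2. The initial states whose solutions converge to a linearly unstable equilibrium form a set of measure zero. The equilibria need not be isolated.

## III. Problem Statement

Let $\mathcal F(m,M)$ be the set of tuples of costs $f_i:\mathbb R^n\to\mathbb R$ such that each $\nabla f_i$ is $M$-Lipschitz, $|\nabla f_i(0)|\le M$, and $f=\sum_if_i$ is $m$-strongly convex. An *instance* is a member of $\mathcal F(m,M)$ for some $m,M>0$. Every instance satisfies the assumption on the costs in [5].

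Let $x^\star$ minimize $f$, and let $x_i(t)$ be the estimate of agent $i$. Define

$$E(t)=\max_i|x_i(t)-x^\star|,\qquad T_\varepsilon=\operatorname{meas}\{t\ge0:E(t)>\varepsilon\}.$$

We set $T_\varepsilon=\infty$ if the solution does not exist for all time. A lower bound on $T_\varepsilon$ is also a lower bound on the settling time.

A *smooth algorithm* is a system

$$\dot\xi_i=G_i\big(\xi_i,(\xi_j)_{j:a_{ij}>0},\nabla f_i(x_i)\big),\qquad x_i=X_i(\xi_i),\tag{1}$$

where each $\xi_i$ ranges over an open subset of a Euclidean space and $G_i,X_i$ are $C^2$. These maps may depend on the graph in any way, but not on the costs. Adaptive gains, step sizes, integrators and filters are all components of $\xi$.

*Definition 1:* Let $f^0$ be a $C^\infty$ instance. An equilibrium $\xi^\star$ of (1) for $f^0$ is *regular* if there are $C_0,c_0>0$ and a neighborhood of $(\xi^\star,0)$ with the following property. For every $(\xi(0),b)$ in this neighborhood, the solution for the costs $f_i^0(x)+b_i^{\mathrm T}x$ satisfies

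$$|\xi(t)-\xi_\infty|\le C_0e^{-c_0t},\qquad t\ge0,\tag{2}$$

for some $\xi_\infty$ at which every output $x_i$ minimizes the sum of these costs.

The limit may depend on the initial state, as adaptive gains do. Regularity asks only that the algorithm work well near one equilibrium of one problem.

We also consider the proportional-integral protocol

$$\begin{aligned}\dot v_i&=k_ie_i,\\ \dot x_i&=-g_i/r_i-k_ie_i-(\mathcal Lv)_i,\end{aligned}\tag{3}$$

where $e=\mathcal Lx$, and $g_i=\nabla f_i(x_i)+d_i(t)$ is the gradient measured with error $d_i$. Unless stated otherwise, $d=0$. Up to constant factors, the algorithms of [5] are (3) with

$$k_i=\alpha_i+|e_i|^2,\qquad\dot\alpha_i=|e_i|^2.\tag{4}$$

## IV. A Lower Bound for Smooth Algorithms on Directed Graphs

Fix a smooth algorithm with a regular equilibrium $\xi^\star$ for $f^0$. We first show that whatever the algorithm learns near $\xi^\star$ changes only to second order in the error. We then show that some admissible curvature destabilizes $\xi^\star$. Hiding this curvature within distance $O(\varepsilon)$ of the minimizer gives the bound.

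For $d\in\mathbb R^N$, let $F(\xi,d)$ be the vector field (1) with gradients $\nabla f_i^0(x_i)+d_i\iota$. Put $y_i=\iota^{\mathrm T}(x_i-x^\star)$.

*Lemma 3:* There are $C^1$ coordinates $(z,w)$ centered at $\xi^\star$ in which, for small $(z,w,d)$, the system $\dot\xi=F(\xi,d)$ satisfies

$$\begin{aligned}\dot z&=Az+Bd+O\big((|z|+|w|+|d|)(|z|+|d|)\big),\\ \dot w&=O\big((|z|+|d|)^2\big),\\ y&=Hz+O\big((|z|+|w|)|z|\big),\end{aligned}\tag{5}$$

with $A$ Hurwitz. The matrix $S(s)=-H(sI-A)^{-1}B$ has $S_{ii}(0)>0$. As $s\to\infty$, we have $S_{ij}(s)=O(s^{-2})$ for $i\ne j$, and $S_{ij}(s)=O(s^{-3})$ if in addition $a_{ij}=0$.

*Proof:* Adjoin the equation $\dot d=0$. By (2), $|\xi(t)-\xi(T)|\le2C_0e^{-c_0T}$ for $t\ge T$. Together with continuous dependence on $[0,T]$, this shows that $(\xi^\star,0)$ is Lyapunov stable. Hence it is not linearly unstable.

Let $\mathcal W$ be a center manifold of the extended system, and let $\dot u=\Psi(u)$ be the reduced equation. The spectrum of $D\Psi(0)$ is imaginary. Therefore, in a suitable inner product, $\langle\nu,D\Psi(u)\nu\rangle\ge-(c_0/2)|\nu|^2$ for all $\nu$ and all small $u$. By stability, solutions that start on $\mathcal W$ near the equilibrium remain in this region. Since $\ddot u=D\Psi(u)\dot u$, they satisfy

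$$|\dot u(t)|\ge e^{-c_0t/2}|\dot u(0)|.$$

But $\xi_\infty$ is an equilibrium and $F$ is locally Lipschitz, so (2) gives $\dot u(t)=O(e^{-c_0t})$. Thus $\dot u(0)=0$, and $\mathcal W$ consists locally of equilibria.

It follows that the extended Jacobian vanishes on its center subspace. For $J=\partial_\xi F(\xi^\star,0)$, the state space therefore splits as $\operatorname{ran}J\oplus\ker J$, the restriction $A$ of $J$ to $\operatorname{ran}J$ is Hurwitz, and $\dim\mathcal W=\dim\ker J+N$.

Write $\xi-\xi^\star=(p,q)$ and $F=(F_1,F_2)$ in this splitting. By the implicit function theorem, $F_1=0$ is locally the graph $p=h(q,d)$ of a $C^2$ map with $\partial_qh(0,0)=0$. This graph contains $\mathcal W$ and has the same dimension, so the two coincide locally. Hence $F_2$ also vanishes on the graph. Integrating $\partial_pF_j$ along segments gives

$$F_j=M_j(p,q,d)\,(p-h(q,d)),\qquad j=1,2,$$

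with $C^1$ matrices satisfying $M_1(0)=A$ and $M_2(0)=0$.

Now allow $d$ to depend on time. Put $z=p-h(q,0)$ and $Y=M_2M_1^{-1}$. Then $\dot q=Y\dot p$, so

$$\dot q=\Gamma(z,q,d)\dot z,\qquad\Gamma=Y\big(I-\partial_qh(q,0)Y\big)^{-1},$$

where $\Gamma$ is $C^1$ and $\Gamma(0)=0$. The expression $\dot z=F_1-\partial_qh(q,0)F_2$ vanishes when $z=0$ and $d=0$, and its derivative in $(z,d)$ is locally Lipschitz. By Definition 1, $y$ vanishes at the equilibria $z=0$. This proves the first and third lines of (5) with $q$ in place of $w$.

Define $w=q-\Gamma(0,q,0)z$. The two estimates just proved remain valid, and

$$\dot w=\big[\Gamma(z,q,d)-\Gamma(0,q,0)\big]\dot z-\big[\partial_q\Gamma(0,q,0)\dot q\big]z=O\big((|z|+|d|)^2\big).$$

Finally, $-S$ is the transfer matrix of the linearization from $d$ to $y$. Equilibrium outputs minimize the perturbed sum, so every entry of $S(0)$ equals $\iota^{\mathrm T}\big(\sum_i\nabla^2f_i^0(x^\star)\big)^{-1}\iota>0$. In the original coordinates,

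$$-S(s)=\sum_{l\ge0}s^{-l-1}(\partial_\xi y)J^l(\partial_dF)$$

for large $s$. The output $y_i$ depends only on $\xi_i$, the input $d_j$ enters only $\dot\xi_j$, and the off-diagonal block $J_{ij}$ vanishes when $a_{ij}=0$. This gives the stated orders. ■

*Lemma 4:* If $\mathcal G$ is not complete, there is $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_N)$ with $\sum_i\delta_i\ge0$ such that $A_1=A+B\Delta H$ has an eigenvalue with positive real part, and $A_1$ and $-A_1$ have no common eigenvalue.

*Proof:* We have

$$\det(sI-A-B\Delta H)=\det(sI-A)\det(I+S(s)\Delta).$$

Suppose that no $\delta$ in the half-space $\sum_i\delta_i\ge0$ produces an eigenvalue with positive real part. Fix a real $s>0$. The polynomial $P(\delta)=\det(I+S(s)\Delta)$ does not vanish on this half-space and has $P(0)=1$. Hence it is positive there.

The polynomial $P$ is affine in each variable. Give arbitrary real values to all variables except $\delta_i$, and let $\delta_i\to+\infty$. This shows that $\partial P/\partial\delta_i\ge0$ everywhere. A polynomial that is affine in each variable and nonnegative everywhere is constant. Thus

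$$P(\delta)=1+\sum_iS_{ii}(s)\delta_i.$$

Taking $\delta_i=-\delta_j\to\pm\infty$ shows that all $S_{ii}(s)$ have a common value $\tau(s)$. The coefficient of $\delta_i\delta_j$ vanishes, so

$$\tau(s)^2=S_{ij}(s)S_{ji}(s),\qquad i\ne j.\tag{6}$$

Choose $i\ne j$ with $a_{ij}=0$. By Lemma 3, the right side of (6) is $O(s^{-5})$. Since $\tau$ is rational and $\tau(0)>0$, we have $\tau(s)\sim\tau_0s^{-l}$ with $\tau_0\ne0$ and an integer $l\ge3$.

Now take $\Delta=\operatorname{diag}(\delta_1,0,\dots,0)$ with $\delta_1\to+\infty$. By Rouché's theorem, $1+\delta_1\tau(s)$ has a zero $\delta_1^{1/l}(\nu+o(1))$ for each root of $\nu^l=-\tau_0$. These are the classical root-locus asymptotes. Since $l\ge3$, one of the roots $\nu$ has positive real part, a contradiction.

Thus a destabilizing $\Delta$ exists, and $\theta\Delta$ is destabilizing for $\theta$ near $1$. The resultant of the characteristic polynomials of $\pm(A+\theta B\Delta H)$ is a polynomial in $\theta$. It is nonzero at $\theta=0$ because $A$ is Hurwitz. Choose $\theta$ near $1$ outside its finite zero set. ■

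*Theorem 1:* Let $\mathcal G$ be strongly connected and not complete. Suppose that a smooth algorithm has a regular equilibrium $\xi^\star$ for an instance $f^0$. Then there are $m,M,c>0$ and an open set $\mathcal B$, containing every state attracted to $\xi^\star$ under $f^0$, such that the following hold for almost every initial state in $\mathcal B$.

1. For every sufficiently small $\varepsilon$, there is a $C^\infty$ instance in $\mathcal F(m,M)$, whose gradients are uniformly within $O(\varepsilon)$ of those of $f^0$, for which
$$T_\varepsilon\ge c\,\varepsilon^{-2}.$$
2. For every positive function $\psi$ with $\psi(t)\to0$ as $t\to\infty$, there is a single instance in $\mathcal F(m,M)$ for which the state converges and $E(t)\to0$, but
$$\int_t^\infty E(s)^2\,ds\ge\psi(t)\quad\text{for all large }t.$$

*Proof:* **Step 1: the instances.** Take $\Delta$ from Lemma 4. Let $\mathcal S$ be the set of nondecreasing, 1-Lipschitz functions $\varphi:\mathbb R\to[-1,1]$ with $\varphi(0)=0$, with the supremum norm. For $\varphi\in\mathcal S$, put

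$$f_i^\varphi(x)=f_i^0(x)+\delta_i\int_0^{\iota^{\mathrm T}(x-x^\star)}\varphi(s)\,ds.$$

Since $\sum_i\delta_i\ge0$, the added terms have a convex sum. All these instances therefore have minimizer $x^\star$ and belong to one class $\mathcal F(m,M)$. The closed loop is $\dot\xi=F(\xi,d)$ with $d_i=\delta_i\varphi(y_i)$. Near $\xi^\star$,

$$|d|\le C\min\{\|\varphi\|_\infty,\ |z|,\ E\}.\tag{7}$$

Fix an odd $C^\infty$ function $\sigma$ whose derivative equals $1$ on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes on $[2,\infty)$. Put $\sigma_\varepsilon(s)=\varepsilon\sigma(s/\varepsilon)$, so that $\|\sigma_\varepsilon\|_\infty\le2\varepsilon$.

Consider the members of $\mathcal S$ that are finite rational combinations of functions $\sigma_\varepsilon$ with rational $\varepsilon$. For each of them, discard the initial states whose solutions converge to a linearly unstable equilibrium. This family is countable, so by Lemma 2 the discarded set has measure zero.

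**Step 2: local estimates.** After a linear change of $z$, assume that $z^{\mathrm T}Az\le-\lambda|z|^2$ with $\lambda>0$. By Lemma 4, the equation $A_1^{\mathrm T}Q+QA_1=-2I$ has a symmetric solution. By (5) and (7), there is $\eta>0$ such that, on the box $|z|,|w|\le\eta$ and for all $\varphi\in\mathcal S$,

$$\frac{d}{dt}|z|^2\le-\lambda|z|^2+C|d|^2,\qquad|\dot w|\le C_1|z|^2,\tag{8}$$

$$\frac{d}{dt}z^{\mathrm T}Qz\le\begin{cases}-|z|^2,&\text{if }d=\Delta y,\\ C|z|^2,&\text{always.}\end{cases}\tag{9}$$

If $\varphi(s)=s$ near zero, the Jacobian at $\xi^\star$ is similar to $\operatorname{diag}(A_1,0)$. We take $\eta$ so small that, for such $\varphi$, every equilibrium $(0,w)$ in the box is linearly unstable.

Put $a=\eta/(4C_1)$, and choose $\eta_0\in(0,\eta/2)$ with $\eta_0^2<\lambda a/4$. Let $\mathcal B$ consist of the initial states whose solution for $f^0$ satisfies

$$|z(t_0)|<\eta_0,\qquad|w(t_0)|<\eta/2\tag{10}$$

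at some time $t_0$. This set is open and contains the states attracted to $\xi^\star$.

Fix an initial state in $\mathcal B$ that was not discarded, together with its $t_0$. From now on, restrict $\mathcal S$ to $\|\varphi\|_\infty\le\varepsilon_0$, where $\varepsilon_0$ is small enough that (10) persists. While the solution stays in the box, (7) and (8) give

$$|z(t)|^2\le\eta_0^2e^{-\lambda(t-t_0)}+C\|\varphi\|_\infty^2.\tag{11}$$

For small $\varepsilon_0$, it follows from (8) and (11) that the solution remains in the interior of the box as long as $\int_{t_0}^t|z|^2\le a$.

Let $I_T(\varphi)=\min\{a,\int_{t_0}^T|z|^2\}$, with the value $a$ once the integral has reached $a$. Let $I=\sup_TI_T$. By (11), $I(0)<a/4$. We use three properties of $I$.

(P1) *The map $I$ is lower semicontinuous.* Indeed, each $I_T$ is continuous by continuous dependence of solutions.

(P2) *If $I(\varphi)<a$, the solution converges to an equilibrium $(0,w)$ in the box.* Indeed, $z\in L^2$ has bounded derivative, and $\dot w\in L^1$. Consequently, $I(\varphi)=a$ for every $\varphi$ in the countable family that equals the identity near zero.

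(P3) *For each $\rho>0$, the map $I$ is continuous on the set of $\varphi$ that vanish on $[-\rho,\rho]$.* By (P1), only upper semicontinuity at points with $I(\varphi)<a$ needs proof. By (P2), $|z(T)|$ can be made arbitrarily small for $\varphi$ and all nearby functions by taking $T$ large. Once it is small enough, (8) shows that $|z|$ keeps decreasing and $d$ stays zero. The remaining integral is then at most $|z(T)|^2/\lambda$.

**Step 3: proof of 1).** Let $\varepsilon$ be small and rational, and take $\varphi=\sigma_\varepsilon$. By (P2), $I(\varphi)=a$. Put $t_1=t_0+(2/\lambda)\ln(\eta_0/\varepsilon)$. By (11),

$$\int_{t_0}^{t_1}|z|^2\le\frac a4+C\varepsilon^2\ln\frac1\varepsilon<\frac a2.$$

Hence there is a finite $t_2$ with $\int_{t_1}^{t_2}|z|^2=a/4$. On $[t_1,t_2]$ the solution is in the box and $|z|\le C\varepsilon$.

Whenever $E\le\varepsilon$, we have $d=\Delta y$. Integrating (9) over $[t_1,t_2]$ therefore gives

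$$a/4\le C\varepsilon^2(1+T_\varepsilon).$$

This proves 1) for rational $\varepsilon$. For any other $\varepsilon$, use the instance of a rational number in $[\varepsilon,2\varepsilon]$.

**Step 4: proof of 2).** If $I(\varphi)<a$, then (7) and (8) give

$$\lambda\int_s^\infty|z|^2\le|z(s)|^2+C_2\int_s^\infty E^2,\qquad s\ge t_0.\tag{12}$$

Put $b_j=2^{-j-4}a$ and $c_2=\lambda/(2C_2)$. Starting from $\varphi_0=0$, we construct functions $\varphi_j$ in the countable family. Each vanishes on an interval $[-\rho_j,\rho_j]$ and has norm less than $\varepsilon_0$, and

$$2b_j<I(\varphi_{j+1})-I(\varphi_j)<3b_j.\tag{13}$$

In particular, $I(\varphi_j)<5a/8$ for all $j$.

Given $\varphi_j$, use (P2) to choose $s_j\ge s_{j-1}+1$, with $s_{-1}=t_0$, such that $|z(s_j)|^2<\lambda b_j/2$ and $\psi\le c_2b_{j+1}$ on $[s_j,\infty)$. Next choose a rational $\varepsilon<\min\{\rho_j/2,2^{-j}\}$ with $\|\varphi_j\|_\infty+2\varepsilon<\varepsilon_0$. Take it so small that every $\varphi\in\mathcal S$ within $2\varepsilon$ of $\varphi_j$ satisfies

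$$|z(s_j)|^2<\lambda b_j/2,\qquad I_{s_j}(\varphi)<I(\varphi_j)+b_j.\tag{14}$$

The function $\varphi_j+\sigma_\varepsilon$ belongs to $\mathcal S$, because the derivatives of its two terms have disjoint supports. It equals the identity near zero, so its value under $I$ is $a$. By (P1), there is a rational $\rho\in(0,\varepsilon)$ with $I(\varphi_j+\sigma_\varepsilon-\sigma_\rho)>7a/8$.

The functions

$$\varphi_j+\theta(\sigma_\varepsilon-\sigma_\rho),\qquad0\le\theta\le1,$$

belong to $\mathcal S$ and vanish on $[-\rho,\rho]$. By (P3) and the intermediate value theorem, some rational $\theta$ gives (13). Call the resulting function $\varphi_{j+1}$.

By (13) and (14), its solution has $\int_{s_j}^\infty|z|^2>b_j$. Then (12) yields

$$\int_{s_j}^\infty E^2>c_2b_j.\tag{15}$$

This strict inequality already holds for an integral over a bounded interval. It therefore persists in a closed ball around $\varphi_{j+1}$. We choose all later values of $\varepsilon$ small enough to remain in the interior of that ball.

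The sequence $\varphi_j$ converges uniformly to some $\varphi\in\mathcal S$, which satisfies (15) for every $j$. By (P1), $I(\varphi)\le5a/8$, so the solution converges and $E\to0$ by (P2). For $j\ge1$ and $t\in[s_{j-1},s_j]$, we obtain $\int_t^\infty E^2\ge c_2b_j\ge\psi(t)$. ■

*Remark 1:* With $\psi(t)=1/\ln(2+t)$, the error in 2) is not $O(t^{-a})$ for any $a>1/2$. In particular, it does not decay exponentially, even with constants that depend on the instance. The costs in 2) have Lipschitz gradients and are $C^\infty$ off one hyperplane. We make no such claim for a single $C^\infty$ instance.

*Remark 2:* The constant $M$ depends on the algorithm, as it must: if $m$, $M$ and the graph are known, a large constant gain in (3) gives exponential convergence, by (18) below. Lemma 4 uses the freedom to give negative curvature to individual agents. By [3], the obstruction disappears for strongly convex local costs on undirected graphs.

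*Remark 3:* Theorem 1 does not cover nonsmooth updates, explicit dependence on time, Hessian measurements, or algorithms without a regular equilibrium. The next section allows arbitrary nonsmooth and time-varying gain laws in the protocol (3).

## V. A Lower Bound for Arbitrary Gain Laws

An algorithm intended for unknown networks must work for two agents. In this section, $N=2$, $n=1$ and $a_{12}=a_{21}=1$.

A *gain law* is any causal rule that produces measurable gains in (3) from the history of $x$, $v$ and $g$. It may be discontinuous, time-varying or centralized, and may have unlimited memory.

*Definition 2:* Let $1\le p\le\infty$. A gain law is *$L^p$-tolerant* if there are $\eta>0$ and $\Lambda\ge1$ with the following property for the costs $f_1=f_2=x^2/2$. Every solution on an interval $[0,T]$ with

$$|x(0)|+|v(0)|\le\eta,\qquad\|d\|_\infty\le\eta,\qquad\|d\|_p\le\eta$$

has $k_1,k_2\in[1/\Lambda,\Lambda]$ on that interval. The norms are taken over $[0,T]$.

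*Lemma 5:* For every $\Lambda\ge1$ there are $M,c,C>0$ with the following property. For each $\varepsilon>0$, there are a $C^\infty$ instance in $\mathcal F(1,M)$ and an initial state with

$$x^\star=0,\qquad\sup_x|f_i'(x)-x|\le C\varepsilon,\qquad|x(0)|+|v(0)|\le C\varepsilon,$$

such that, for any measurable gains in $[1/\Lambda,\Lambda]$ on $[0,T]$, the solution of (3) with $d=0$ satisfies

$$\operatorname{meas}\{t\le T:|x_1(t)|>\varepsilon\}\ge cT-C.$$

*Proof:* See the Appendix. ■

*Theorem 2:* For every $L^p$-tolerant gain law there are $M,c>0$ such that the following holds for all sufficiently small $\varepsilon$. For some $C^\infty$ instance in $\mathcal F(1,M)$ and some initial state of size $O(\varepsilon)$, every solution of (3) with exact gradients has

$$T_\varepsilon\ge c\,\varepsilon^{-p}\quad\text{if }p<\infty,\qquad T_\varepsilon=\infty\quad\text{if }p=\infty.$$

*Proof:* Take $\Lambda$ from Definition 2, and the instance and initial state from Lemma 5. A solution for this instance is also a solution for the costs $x^2/2$ with errors $d_i(t)=f_i'(x_i(t))-x_i(t)$, because the gain law receives the same signals in both cases.

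These errors satisfy $|d|\le C\varepsilon$. For small $\varepsilon$, the gains therefore remain in $[1/\Lambda,\Lambda]$ up to time $T=(\eta/(C\varepsilon))^p$, and for all time if $p=\infty$. Lemma 5 completes the proof. ■

*Remark 4:* The case $p=\infty$ applies to any remedy for gain drift in (3). If a dead zone, a leakage term or a reset makes the law $L^\infty$-tolerant, then it destroys exact convergence on some smooth instance.

## VI. Adaptive Algorithms That Attain the Bounds

We return to a general strongly connected graph and any dimension $n$. Consider (3) with

$$\dot k_i=\omega(|e_i|)-\sum_{j=1}^Na_{ij}(k_i-k_j),\qquad k_i(0)>0.\tag{16}$$

Here $\omega:[0,\infty)\to[0,1]$ is continuous and nondecreasing, and vanishes exactly at zero. Each agent transmits one more scalar than in [5]. On a weight-balanced graph, $r_i=1$ and no global information is used.

*Theorem 3:* Fix $\mathcal G$, $m$, $M$, $\omega$ and a bounded set of initial states. In each of the following cases there is $C$ such that, for all instances in $\mathcal F(m,M)$, every solution of (3) and (16) from this set exists for all time and converges, with $x_i\to x^\star$ and $\min_jk_j(0)\le k_i(t)\le C$.

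1. Let $\omega(s)=s^p/(1+s^p)$ with $1\le p<\infty$, and let $\|d\|_\infty,\|d\|_p\le1$. Then also $\int_0^\infty E^p\le C$, so $T_\varepsilon\le C\varepsilon^{-p}$.
2. Let $\omega(s)/s^2$ be nonincreasing, let $\int_0^1\omega(s)s^{-1}ds<\infty$, and let $d=0$. Then also $\int_0^\infty\omega(E)\le C$, so $T_\varepsilon\le C/\omega(\varepsilon)$.

For $p=2$, the algorithm is smooth and has a regular equilibrium for every $C^\infty$ instance.

*Proof:* Put $\pi=r/N$, $\kappa=\pi^{\mathrm T}k$, $K=\operatorname{diag}(k_i)$ and $R=\operatorname{diag}(r_i)$. From (16), $\min_ik_i$ is nondecreasing and

$$\dot\kappa=\sum_i\pi_i\omega(|e_i|)\in[0,1].\tag{17}$$

By Lemma 1, $k-\kappa\mathbf 1_N$ solves a stable linear system with bounded input. It is therefore bounded in terms of its initial value and the graph. The gains grow at most linearly, so solutions exist for all time.

Let $g^\star$ stack the vectors $\nabla f_i(x^\star)$. Since $r^{\mathrm T}R^{-1}g^\star=0$, there is $v^\star$ with $\mathcal Lv^\star=-R^{-1}g^\star$. Define

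$$u=\pi^{\mathrm T}x-x^\star,\qquad q=\mathcal L(v-v^\star)+e,\qquad h=R^{-1}(g-g^\star).$$

The variable $q$ is the one used in [5]. We have $E\le C(|u|+|e|)$ and $|h|\le C(|u|+|e|+|d|)$. Using $\pi^{\mathrm T}e=\pi^{\mathrm T}q=0$, we obtain

$$\begin{aligned}\dot u&=-\tfrac1N\nabla f(x^\star+u)+O(|e|+|d|),\\ \dot q&=-\mathcal L(q+h-e),\\ \dot e&=-\kappa\mathcal Le-\mathcal L\big((K-\kappa I)e+q+h-e\big).\end{aligned}$$

By Lemma 1, there is $P>0$ with $\nu^{\mathrm T}P\mathcal L\nu\ge|\nu|^2$ on the range of $\mathcal L$. Hence

$$\begin{aligned}\tfrac d{dt}|u|^2&\le-\tfrac{2m}N|u|^2+C|u|(|e|+|d|),\\ \tfrac d{dt}q^{\mathrm T}Pq&\le-2|q|^2+C|q|(|u|+|e|+|d|),\\ \tfrac d{dt}e^{\mathrm T}Pe&\le-2\kappa|e|^2+C|e|(|u|+|q|+|e|+|d|).\end{aligned}$$

Let $W=\mu|u|^2+q^{\mathrm T}Pq+e^{\mathrm T}Pe$. Take $\mu$ large enough to absorb the product $|q||u|$. Young's inequality then gives, for some $\kappa^\star>0$,

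$$\dot W\le-cW+2(\kappa^\star-\kappa)|e|^2+C\sqrt W|d|.\tag{18}$$

The constants here depend on the gains only through the bound on $k-\kappa\mathbf 1_N$.

Let $U$ be a constant multiple of $\sqrt W$ with $U\ge\max\{|e|,E\}$. Let $\chi(t)$ be the indicator of $\kappa(t)<\kappa^\star$. Then, almost everywhere,

$$\dot U\le-cU+C\chi\frac{|e|^2}U+C|d|,\qquad\int_0^\infty\chi\dot\kappa\le\kappa^\star,\tag{19}$$

where the quotient is zero if $U=0$.

If some $|e_i|\ge1$, then $\dot\kappa\ge c$ by (17). Hence $|e|\le C+CU\dot\kappa$, and so $\dot U\le-cU+C+CU\chi\dot\kappa$. Grönwall's inequality gives $U\le C$.

In case 1), boundedness of $e$ and (17) give $|e|^p\le C\dot\kappa$, so $\|\chi e\|_p\le C$. By (19), $\dot U\le-cU+C\chi|e|+C|d|$. Young's convolution inequality yields $\|U\|_p\le C$.

In case 2), put $\Phi(U)=\int_0^U\omega(s)s^{-1}ds$. Since $\omega(s)/s^2$ is nonincreasing,

$$\frac{\omega(U)}{U^2}|e|^2\le\sum_i\omega(|e_i|)\le C\dot\kappa.$$

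Thus $\frac d{dt}\Phi(U)\le-c\,\omega(U)+C\chi\dot\kappa$ while $U>0$. If $U$ reaches zero, it stays there by (18). Integration yields $\int_0^\infty\omega(U)\le C$.

In both cases the stated integral bound follows from $E\le U$. Moreover, $\dot\kappa\le\omega(U)$ has bounded integral. The gains are therefore bounded and converge to a common value, and $k-\kappa\mathbf 1_N\in L^1$. Now $U$ is uniformly continuous and $\omega(U)$ is integrable, so $U\to0$. Hence $x$ and $\mathcal Lv$ converge. Since $\pi^{\mathrm T}\dot v=\pi^{\mathrm T}(K-\kappa I)e$ is integrable, $v$ converges as well.

Finally, let $p=2$ and $d=0$, so that the algorithm is smooth. Take an equilibrium with equal gains larger than $\kappa^\star$. For all nearby states and small linear perturbations of the costs, $\chi\equiv0$. Then $U$ decays at a uniform exponential rate, and so do $\dot x$, $\dot v$ and $\dot k$. This gives (2). ■

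*Remark 5:* The case $p=2$ shows that both parts of Theorem 1 are sharp. The order $\varepsilon^{-2}$ is attained on every class $\mathcal F(m,M)$, and the error is square integrable on every instance. Case 1) also shows that Theorem 2 is sharp for every finite $p\ge1$. These upper bounds concern the total time $T_\varepsilon$, not the last time at which the error exceeds $\varepsilon$.

*Remark 6:* In case 2), one may take $\omega(s)=(1+\ln(1/s))^{-2}$ for $0<s\le1$ and $\omega(s)=1$ for $s\ge1$. This gives $T_\varepsilon=O(\ln^2(1/\varepsilon))$ with a continuous law and bounded gains. Thus the polynomial barrier can be avoided by giving up both smoothness and $L^p$-tolerance.

*Remark 7:* Theorem 1 applies to the algorithms of [5]. Near an equilibrium with large equal gains, (18) holds for the law (4) as long as the gains differ by at most one. Then $U$ decays exponentially and the gains change by $O(U(0)^2)$, so this condition persists. The equilibrium is therefore regular.

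## VII. Examples

### A. Example 1

Theorem 1 fails on complete graphs. On such a graph, consider the smooth algorithm

$$\dot w_i=-w_i+\nabla f_i(x_i),\qquad\dot x_i=-\sum_jw_j-\sum_j(x_i-x_j).$$

The differences $x_i-x_j$ decay as $e^{-Nt}$. The mean error $u=N^{-1}\sum_ix_i-x^\star$ satisfies a perturbed heavy-ball equation [20],

$$\ddot u+\dot u+\nabla f(x^\star+u)=O(e^{-Nt}).$$

The function $V=f(x^\star+u)-f(x^\star)+\frac14|\dot u|^2+\frac14|u+\dot u|^2$ is comparable to $|u|^2+|\dot u|^2$, and

$$\dot V\le-\tfrac12|\dot u|^2-\tfrac m2|u|^2+Ce^{-Nt}\sqrt V.$$

The whole state therefore converges exponentially, uniformly on each $\mathcal F(m,M)$ and on bounded sets of initial states. The equilibrium is regular, and $T_\varepsilon=O(\ln(1/\varepsilon))$. For smooth algorithms with a regular equilibrium and $N\ge3$, removing a single link thus raises the best achievable time from logarithmic to order $\varepsilon^{-2}$.

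### B. Example 2

This example explains why Section VI does not use the law (4). Take the complete graph on three nodes with unit weights, and let $f_1=f_2=-3x^2$ and $f_3=13x^2/2$. The sum is $x^2/2$. Under (3) and (4), the relations $x_1=x_2$, $v_1=v_2$ and $\alpha_3=4\alpha_1=4\alpha_2$ are invariant.

Put $s=x_1-x_3$ and $\zeta=(8x_1+x_3,\ v_1-v_3+s)^{\mathrm T}$. Direct substitution gives

$$\dot\zeta=Z\zeta+O(|s|),\qquad\dot s=-9k_1s+O(|\zeta|+|s|),\qquad Z=\begin{bmatrix}35/9&-6\\19/9&-3\end{bmatrix},$$

with constants independent of the gains. The matrix $Z$ has trace $8/9$ and determinant $1$, so $Z^{\mathrm T}Q+QZ=2I$ for some $Q>0$.

If $\alpha_1(0)$ is large, then $V=\zeta^{\mathrm T}Q\zeta-s^2$ satisfies $\dot V\ge|\zeta|^2\ge cV$. Hence $\zeta$ is unbounded when $V(0)>0$. Since $\dot\zeta_2=-3\zeta_2+O(|x|)$, the state $x$ is unbounded too. Thus [5, Theorem 1] does not hold as stated, and none of our proofs relies on it.

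## VIII. Conclusion

In this note, we have determined the cost of adapting to nonconvex local costs with an unknown Lipschitz constant. On every noncomplete strongly connected graph, the optimal worst-case time of smooth algorithms with a regular equilibrium is of order $\varepsilon^{-2}$. For the two-agent proportional-integral protocol with $L^p$-tolerant gains and $1\le p<\infty$, it is of order $\varepsilon^{-p}$. The lower bounds apply also to the larger class of costs with locally Lipschitz gradients, while the upper bounds use global Lipschitz continuity.

## Appendix

### A. Proof of Lemma 5

We make the first agent behave as a van der Pol oscillator and hold the second near zero. We construct the instance at one scale and then rescale it.

Put $D=11\Lambda^3$. Fix a smooth odd function $\vartheta$ with $\vartheta(x)=-x$ for $|x|\le1$ and $\vartheta(x)=x$ for $|x|\ge2$. Constants $R_0\ge2$ and $D_2\ge1+D\|\vartheta'\|_\infty$ will be chosen below. On $|x|\le2R_0+1$, set

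$$f_1'(x)=D\vartheta(x),\qquad f_2'(x)=D_2x.$$

Extend both functions smoothly, with $f_i''\ge1$ outside this interval and $f_i''=1$ for large $|x|$. Then $f_1+f_2$ is 1-strongly convex with minimizer zero, and $f_i''$ and $f_i'(x)-x$ are bounded.

Write $x=x_1$, $u=(v_1-v_2)/D$ and $k_+=k_1+k_2\in[2/\Lambda,2\Lambda]$. While $|x|,|x_2|\le2R_0+1$, the protocol reads

$$\begin{aligned}\dot x&=-D(\vartheta(x)+u)-k_1x+k_1x_2,\\ \dot u&=k_+(x-x_2)/D,\\ \dot x_2&=-D_2x_2+k_2(x-x_2)+Du.\end{aligned}\tag{20}$$

For $\varsigma=\pm1$, put $a=x+\varsigma u$ and define the norm $V_\varsigma=(a^2+Du^2)^{1/2}$. It satisfies $|x|\le\sqrt2\,V_\varsigma$.

Consider the first two equations of (20) with $\vartheta(x)$ replaced by $\varsigma x$ and $x_2$ replaced by zero. With $\ell=k_1-\varsigma k_+/D$, this linear system gives

$$\begin{aligned}-\varsigma V_\varsigma\dot V_\varsigma&=(D+\varsigma\ell)a^2-(\ell+\varsigma k_+)au+k_+u^2\\&\ge(D-3\Lambda)a^2-5\Lambda|au|+2u^2/\Lambda\\&\ge a^2+u^2/\Lambda\ \ge\ V_\varsigma^2/(D\Lambda).\end{aligned}$$

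Here we used $5\Lambda|au|\le u^2/\Lambda+25\Lambda^3a^2/4$.

Return to (20) with $|x_2|\le1$, and treat the omitted terms as inputs. Since $\vartheta(x)-x$ is bounded, there is $C_\Lambda$, independent of $R_0$ and $D_2$, such that

$$\begin{aligned}\dot V_{+1}&\le-V_{+1}/(D\Lambda)+C_\Lambda,\\ \dot V_{-1}&\ge V_{-1}/(D\Lambda)-C_\Lambda|x_2|\qquad\text{if }|x|\le1.\end{aligned}$$

Put $u_0=1/(4\sqrt{1+D})$. Choose $R_0>D\Lambda C_\Lambda$. Next choose $\nu\in(0,1)$ with $C_\Lambda\nu<1/(2D\Lambda)$ and $\Lambda\nu\le Du_0/4$. Finally, choose $D_2$ with $D_2\nu>\Lambda(2R_0+1)+DR_0$. The compact set

$$\mathcal K=\{V_{-1}\ge1/2,\quad V_{+1}\le R_0,\quad|x_2|\le\nu\}$$

is then forward invariant. Indeed, near each part of its boundary, the corresponding derivative points strictly inward, uniformly in the gains. We start from $(x,u,x_2)=(1,0,0)\in\mathcal K$ with $v(0)=0$.

Choose $\rho\in(0,1/8]$ with $2\rho(D+\Lambda)\le Du_0/4$. On $\mathcal K\cap\{|x|\le2\rho\}$, the inequality $V_{-1}\le|x|+\sqrt{1+D}\,|u|$ gives $|u|\ge u_0$. By (20), $\dot x$ then has the sign of $-u$, and $|\dot x|\ge Du_0/2$. Also, $|\dot x|\le C$ on $\mathcal K$.

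Every visit to the strip $|x|\le2\rho$ is therefore monotone and lasts at most $8\rho/(Du_0)$. Every completed visit spends at least $2\rho/C$ in the region $\rho<|x|\le2\rho$. Thus the time in $[0,T]$ with $|x|\le\rho$ is at most a constant multiple of the time with $|x|>\rho$, plus a constant. The latter time is consequently at least $cT-C$.

Finally, put $\gamma=\varepsilon/\rho$, replace $f_i(x)$ by $\gamma^2f_i(x/\gamma)$, and multiply the initial state by $\gamma$. For given gains, this multiplies the solution by $\gamma$ and leaves the bounds on $f_i''$ unchanged. ■
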